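# Deciding Agreement in Signed Nonlinear Networks with One Negative Edge Requires Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study networks of single integrators with strictly increasing piecewise-linear edge functions and one linear negative edge. Chen, Zelazo, Wang and Shen analyzed such networks through the sum of the negative edge function and the equivalent edge function of the remaining network. If this sum is passive and vanishes only at the origin, every trajectory reaches agreement. If it has further roots, their results leave open whether a given initial state leads to agreement or to clustering. We show that no efficient test can close this gap. Fix any passive piecewise-linear sum with an isolated root at the origin and at least one other root. Then deciding agreement from exact rational data is EXPTIME-hard, and every deterministic algorithm needs worst-case time exponential in the number of nodes. This bound requires no complexity assumption. For a suitable sum, it holds even when the graph consists of two cliques joined by a triangle, all positive slopes are arbitrarily close to one, and the trajectory is known to converge to one of two given states.

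**Index Terms**—Computational complexity, nonlinear circuits, passivity, signed networks.

## I. Introduction

A single antagonistic link can prevent a group of cooperating agents from reaching agreement. For linear protocols this effect is well understood. The Laplacian remains positive semidefinite exactly when the magnitude of the negative weight is at most the inverse effective resistance between its endpoints [2]. At the threshold, clusters can form. Their values are easy to predict, since the limit is the orthogonal projection of the initial state onto the kernel of the Laplacian.

Chen, Zelazo, Wang and Shen [1] carried this analysis over to nonlinear edges by replacing effective resistance with an *equivalent edge function*. Their condition is that its sum with the negative edge function be passive. When the negative edge lies on a single cycle, they conclude that there is either one cluster or one cluster for each node of that cycle. Effective resistance was also used in [3] to study the stability of individual equilibria. Neither work gives a counterpart of the projection formula that would tell which outcome occurs from a given initial state.

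Such prediction problems can be undecidable for general hybrid and saturated systems [4], [5]. Those constructions do not apply here, because the networks under study are gradient flows. The closest lower bound we know for continuous-time systems with a Lyapunov function is due to Šíma and Orponen [6], who simulate polynomial-space computations with symmetric Hopfield nets. PSPACE-completeness is also known for the convergence of discrete opinion diffusion [7]. Hardness for PSPACE is not known to exclude polynomial-time algorithms. We obtain hardness for exponential time, which does exclude them, by storing exponentially many bits in each of a few real variables.

This paper makes three contributions.

- i) We embed a class of piecewise-linear gradient flows in nearly linear consensus networks, so that one negative edge converts a sign change of the flow into agreement.
- ii) We show that such a flow in $O(n)$ variables can simulate $2^n$ steps of a fixed machine, with no restriction on the memory it uses.
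- iii) We deduce a dichotomy for passive piecewise-linear sums with an isolated root at the origin. Either the agreement criterion of [1] applies, or deciding agreement from exact rational data is EXPTIME-hard.

Several ingredients are borrowed. The encoding of stacks by real numbers is that of Siegelmann and Sontag [8]. Pairs of opposite nodes and geometrically scaled couplings were used by Scellier and Mishra [9] to approximate feedforward computations in static resistive networks. Repeated folding is a standard source of exponentially many oscillations [10], and arithmetic by charge sharing is classical in switched-capacitor circuits [11]. Our task is to make these work together without external inputs, and with an error that is doubly exponentially small.

Section II introduces the model, and Section III gives the embedding. Section IV constructs the simulation. The lower bound is proved in Section V, and Section VI concludes.

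*Preliminaries:* We write $a_+=\max\{a,0\}$. A *piecewise-linear* function is continuous, has finitely many pieces, and has rational breakpoints and coefficients. Rational numbers are encoded in binary. All vector fields below are globally Lipschitz in the state, so solutions are unique and exist for all time. Differential inequalities are understood almost everywhere. EXPTIME is the class of problems decidable in time $2^{\mathrm{poly}}$, and hardness refers to polynomial-time many-one reductions.

## II. Signed Networks with One Negative Edge

We first state the decision problem, and then introduce the networks on which it will be hard.

### A. The Network Model

Consider single integrators on a graph $\mathcal G=(\mathcal V,\mathcal E)$ with incidence matrix $E$,

$$\dot y=-E\Psi(E^Ty).\tag{1}$$

An edge $k$ oriented from $u$ to $v$ has tension $\zeta_k=y_u-y_v$ and carries the flow $\psi_k(\zeta_k)$ from $u$ to $v$. The network reaches *agreement* if all tensions tend to zero.

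**Definition 1.** A network is *admissible* if the following hold.

- i) One edge $\hat k=(p,q)$ is linear with a negative rational weight.
- ii) The other edges form a connected spanning subgraph. Their functions are piecewise linear, have positive slopes, and vanish at zero.

Delete $\hat k$, hold $y_p-y_q=\zeta$, and balance the flows at all other nodes. The net flow leaving $p$ is the equivalent edge function $\bar\psi_{pq}(\zeta)$, which exists by [1, Prop. 3]. We call

$$S=\bar\psi_{pq}+\psi_{\hat k}$$

the *sum function*. It is *passive* if $\zeta S(\zeta)\ge0$ for all $\zeta$. By [1, Cor. 5], every trajectory reaches agreement when $S$ is passive and has no root other than zero. We consider the following situation.

**Assumption 1.** The function $S$ is piecewise linear and passive. Zero is an isolated root of $S$, and it is not the only root.

Replacing $y$ by $-y$ replaces $S(\zeta)$ by $-S(-\zeta)$. We may therefore suppose that $S$ has a positive root. Let $2\rho$ be the smallest one, so that $S>0$ on $(0,2\rho)$.

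**Definition 2.** The problem $\mathrm{AGREE}(S)$ takes an admissible network with sum function $S$ and a rational initial state. It asks whether the solution of (1) reaches agreement.

### B. Barbell Networks

Fix a rational $\eta\in(0,1)$, and a rational $\kappa>0$ for which all slopes of $\psi(\zeta)=\kappa\zeta+S(2\zeta)$ are positive. A *barbell network* consists of:

- a clique $\mathcal K$ on $N$ nodes, including $p$, whose edge functions are linear on each side of zero with slopes in $[1-\eta,1+\eta]$;
- a copy $\mathcal K'$ with all orientations reversed, in which the copy of $p$ is called $q$;
- a node $r$ and edges $(p,r)$, $(r,q)$, both with function $\psi$;
- the negative edge $(p,q)$, with function $-\kappa\zeta/2$.

Each clique is attached at one node, so it does not affect the equivalent edge function. Hence $\bar\psi_{pq}(\zeta)=\psi(\zeta/2)$, and the sum function is $S$. The negative edge lies on exactly one cycle, the triangle $p,r,q$.

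An initial state is *balanced* if its values on $\mathcal K$ lie in $[0,2\rho]$ and have mean $\rho$, the values on $\mathcal K'$ are their negatives, $y_p=\rho$, and $y_r=0$. By uniqueness, the two cliques remain opposite and $y_r$ remains zero. The outputs on $\mathcal K$ then satisfy

$$\dot y=-E_{\mathcal K}\Psi_{\mathcal K}(E_{\mathcal K}^Ty)-S(2y_p)\mathbf e_p,\tag{2}$$

where $\mathbf e_p$ is the unit vector of node $p$. Let $\mathrm y^*$ be the state equal to $\rho$ on $\mathcal K$, to $0$ at $r$, and to $-\rho$ on $\mathcal K'$.

**Proposition 1.** *Under Assumption 1, a barbell network with a balanced initial state converges to $\mathbf 0$ or to $\mathrm y^*$. The limit is $\mathrm y^*$ if and only if $S(2y_p(t))=0$ for all $t\ge0$.*

*Proof:* The vector field (2) does not point outward on any face of $[0,2\rho]^N$, so this box is invariant. The mean $\bar y$ over $\mathcal K$ satisfies

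$$N\dot{\bar y}=-S(2y_p)\le0.$$

Thus $\bar y$ has a limit $\bar y_\infty\in[0,\rho]$, and $S(2y_p)$ is integrable. Also,

$$\tfrac12\tfrac{d}{dt}\|y-\bar y\mathbf 1\|_2^2\le-(1-\eta)N\|y-\bar y\mathbf 1\|_2^2+2\rho S(2y_p).$$

Therefore $y\to\bar y_\infty\mathbf 1$. Integrability forces $S(2\bar y_\infty)=0$, so $\bar y_\infty\in\{0,\rho\}$. The value $\rho$ occurs exactly when the mean never decreases. ∎

These are the two outcomes, one cluster or three, allowed by [1, Cor. 7].

## III. Gradient Flows Inside a Clique

We now show that small deviations of the slopes from one can carry a much richer dynamics.

**Definition 3.** A *hinge potential* on $\mathbb R^d$ is a function

$$\Phi(x)=\tfrac12\sum_k g_k\,(\ell_k(x))_+^2,$$

where each $g_k$ is rational, of either sign, and each $\ell_k$ has the form $\pm x_i$ or $\pm x_i\pm x_j$ with $i\ne j$. Its *hinge flow* is $\dot x=-\nabla\Phi(x)$.

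Every rational quadratic form is a hinge potential, because $\ell^2=(\ell)_+^2+(-\ell)_+^2$ and $4x_ix_j=(x_i+x_j)^2-(x_i-x_j)^2$. The field $\nabla\Phi$ is positively homogeneous of degree one.

**Proposition 2.** *Suppose Assumption 1 holds. Given a hinge potential on $\mathbb R^d$, a rational $x(0)$, and an index $j$, one can construct in polynomial time a barbell network with $4d+5$ nodes and a balanced initial state with $\|y(0)-\mathrm y^*\|_\infty\le\eta\rho$, such that agreement is reached if and only if $x_j(t)>0$ for some $t\ge0$.*

*Proof:* By homogeneity, assume $\|x(0)\|_\infty\le\eta\rho$. Give $\mathcal K$ the $N=2d+2$ nodes $-d,\dots,d$ and $p$. Start with unit linear edges, and put $\beta=\eta/(1+\sum_k|g_k|)$.

Consider states of the form $y_{\pm i}=\rho\pm x_i$, $y_0=y_p=\rho$. On these states each $\ell_k(x)$ equals $y_u-y_v$ for some $u,v\in\{-d,\dots,d\}$ with $|u|\ne|v|$. For each $k$, add the flows

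$$\beta g_k(y_u-y_v)_+\ \text{ from }u\text{ to }v,\qquad \beta g_k(y_{-v}-y_{-u})_+\ \text{ from }-v\text{ to }-u.$$

Finally add the *trigger* flow $\beta(y_p-y_{-j})_+$ from $p$ to $-j$. All slopes lie in $[1-\eta,1+\eta]$.

Omit for a moment the trigger and the last term of (2). On the states just described, the unit edges contribute $-Nx$ to $\dot x$, and the added flows contribute $-\beta\nabla\Phi(x)$. Nodes $0$ and $p$ receive no net flow. By homogeneity, these reduced equations have the solution

$$y_{\pm i}(t)=\rho\pm e^{-Nt}x_i(\beta t),\qquad y_0(t)=y_p(t)=\rho,\tag{3}$$

where $x(\cdot)$ is the hinge flow. Its value at $t=0$ determines a balanced initial state.

If $x_j(t)\le0$ for all $t$, both omitted terms vanish along (3). Thus (3) solves (2), and the limit is $\mathrm y^*$.

Conversely, suppose that the limit is $\mathrm y^*$. By Proposition 1, $S(2y_p)\equiv0$ and $\bar y\equiv\rho$. Since $S>0$ on $(0,2\rho)$, continuity gives $y_p\ge\rho$. But then

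$$\dot y_p=-N(y_p-\rho)-\beta(y_p-y_{-j})_+\le0.$$

So $y_p\equiv\rho$, and the trigger flow vanishes identically. The trajectory therefore solves the reduced equations and equals (3). The vanishing of the trigger now says that $x_j(t)\le0$ for all $t$. ∎

**Example 1.** Take $\eta=0.3$, $\kappa=1$ and $S(\zeta)=0.15\min\{\zeta,|\zeta-2|\}$, so that $\rho=1$. Let $\Phi=-x_1x_2$ and $j=1$. The barbell has 13 nodes. In $\mathcal K$, the edges $\{1,2\}$ and $\{-1,-2\}$ have weight $1.05$, and the edges $\{1,-2\}$ and $\{-1,2\}$ have weight $0.95$. The edge $(p,-1)$ has function $\zeta+0.1\zeta_+$, and the rest have weight one.

For $x(0)=0.1(-1,a)$ with $0\le a\le3$, we get $x_1(t)=0.1(a\sinh t-\cosh t)$. The network forms three clusters when $a\le1$ and reaches agreement when $a>1$. The initial means of the cliques are the same in both cases.

## IV. Switched-Capacitor Models of Computation

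In this section we construct a hinge flow in which a designated coordinate becomes positive exactly when a given computation accepts. Fix a deterministic machine with two stacks of bits, each padded below with infinitely many zeros. In one step it reads its state and the two top bits, changes state, and pushes, pops or leaves each stack. It has a single accepting state, and it does nothing after halting. Such machines simulate Turing machines with polynomial slowdown.

### A. The Averaging Machine

The *averaging machine* has finitely many real registers $w_0,w_1,\dots$ and two real *buses* $z$ and $e$, with $z\ge0$. An instruction is a triple $c=(b,i,\sigma)$, where $b\in\{z,e\}$ and $\sigma=\pm1$. It performs

$$b\leftarrow\begin{cases}\big((b+\sigma w_i)/2\big)_+,& b=z,\\ (b+\sigma w_i)/2,& b=e,\end{cases}\qquad\text{and then}\qquad w_i\leftarrow\sigma b.$$

In circuit terms, two equal capacitors are connected with polarity $\sigma$, and a diode keeps $z$ from staying negative. No instruction increases the maximum norm of the state.

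**Lemma 1.** *There are a nonempty list $L$ of instructions on the bus $z$ and an integer $\nu\ge0$ with the following property. From any input word one can compute in polynomial time a rational initial state with entries in $[0,1]$ and $z=e=0$, such that after $k$ repetitions of $L$:*

- *i) $z=e=0$ and $w_1=2^{-\nu k}$;*
- *ii) $w_2=2^{-\nu k}$ if the stack machine has accepted within $k$ steps, and $w_2=0$ otherwise.*

*Proof:* Following [8], encode a stack $b_1b_2\dots$ by $v=\sum_{i\ge1}(2b_i+1)4^{-i}$. Then $v\in[1/3,1/2]$ if $b_1=0$, and $v\in[5/6,1]$ if $b_1=1$. Represent a configuration by its two stack values, the indicators of the control states, and a variable $\omega=1$. Keep $\omega$ in $w_1$ and the indicator of acceptance in $w_2$.

Write $a\ominus a'=(a-a')_+$. The operations needed for one step are as follows.

- The top bit is $b_1=(4v\ominus2\omega)\ominus(4v\ominus3\omega)$, and its complement is $\omega\ominus b_1$.
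- A pop gives $4v\ominus(2b_1+\omega)$. A push gives $(v+\omega)/4$ or $(v+3\omega)/4$.
- The conjunction of three bits is their sum $\ominus\,2\omega$.
- The product of a bit $b$ and a number $a\in[0,1]$ is $(a+b)\ominus\omega$.

Summing over the cases of the transition table expresses one step as a fixed sequence of copies, halvings, additions and operations $\ominus$ on nonnegative numbers. The resulting map is positively homogeneous.

It remains to translate this sequence into instructions. Say that a list *realizes* a positively homogeneous map $G$ if, started from $z=w_0=0$ and $w\ge0$, it ends with $z=w_0=0$ and register vector $2^{-\nu}G(w)$, for a fixed $\nu\ge0$. Realizable maps are closed under composition.

Abbreviate $(z,i,\sigma)$ to $[i,\sigma]$. The list $\mathrm{clear}(i)=[i,+],[i,-]$ sets $z=w_i=0$ from any state. The list $\mathrm{halve}(i)=[i,+],\mathrm{clear}(0)$ halves $w_i\ge0$ when $z=w_0=0$, and changes nothing else. It is therefore enough to compute each coordinate of $G$ up to its own fixed power of two, since further halvings make these powers equal. In particular, halving one register is realizable.

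For distinct nonzero $i,j,k$, the list

$$\mathrm{clear}(k),\ [i,+],\ [k,+],\ \mathrm{clear}(0)$$

changes $(w_i,w_k)$ to $(w_i/2,\,w_i/4)$, so copying is realizable. The list

$$\mathrm{clear}(k),\ \mathrm{halve}(j),\ [i,+],\ [j,\sigma],\ [k,+],\ \mathrm{clear}(j)$$

changes $(w_i,w_j,w_k)$ to $(w_i/2,\,0,\,(w_i+\sigma w_j)_+/8)$. Applied to a copy of the second operand, it gives addition and $\ominus$. ∎

Given an input word and $n\ge1$, our *program* consists of $2^n$ repetitions of $L$, followed by $(e,1,-)$ and $(e,2,+)$. Its length is $T=2^n|L|+2$. Put $\lambda=2^{-\nu2^n}$. Instruction $T-1$ sets $e=-\lambda/2$. Instruction $T$ sets

$$e=\begin{cases}\ \ \lambda/4&\text{if the machine accepts within }2^n\text{ steps},\\-\lambda/4&\text{otherwise.}\end{cases}\tag{4}$$

### B. Timing Signals

For each possible instruction $c$, let $\mathcal T_c\subseteq\{1,\dots,T\}$ be the set of its positions in the program. Define

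$$H_c(s)=\tfrac32-4\,\mathrm{dist}\big(2(T+1)s,\ \mathcal T_c\big),\qquad 0\le s\le1,\tag{5}$$

with $H_c=-1$ if $\mathcal T_c$ is empty. Let $\varphi(a)=a-a_+/2$, which is the inverse of $a\mapsto a+a_+$.

**Lemma 2.** *In time polynomial in $n$, one can find an integer $J$ with $n\le J=O(n)$ and rational weights $W$ of $O(n)$ bits such that*

$$f_0=1,\quad f_1=s,\quad f_j=\varphi\Big(\sum_{i<j}W_{ji}f_i\Big)\ \ (2\le j\le J),\quad H_c=\sum_{i\le J}W_{ci}f_i.$$

*Proof:* Each $\mathcal T_c$ is a union of a bounded number of single points and arithmetic progressions with $2^n$ terms and step $|L|$. Let $D_n$ be the distance from a point to the center of such a progression, and set

$$D_{k-1}=\big|D_k-2^{k-2}|L|\big|,\qquad k=n,\dots,1.$$

Folding a centered progression of $2^k$ terms about zero gives one of $2^{k-1}$ terms with center $2^{k-2}|L|$. Hence $D_0$ is the distance to the progression.

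Thus (5) uses $O(n)$ absolute values and minima. Each takes one application of $\varphi$, since $|a|=3a-4\varphi(a)$ and $2\min\{a,a'\}=a+a'-|a-a'|$. Each substitution increases the bit length of the weights by a bounded amount. ∎

Choose an integer $\Gamma\ge2$, with $O(n)$ bits, that bounds the sum of the absolute values of all weights. Set

$$M=\Gamma^{J+1},\quad \delta=\frac1{96M^4},\quad \varepsilon=\frac{\delta}{96(T+1)(\nu2^n+T+10)},\quad \theta=\frac{\varepsilon^{J+1}}{16}.\tag{6}$$

These numbers have polynomially many bits. By induction, every $f_j$ and $H_c$ is bounded by $M$ and is $M$-Lipschitz on $[0,1]$.

Put $s(t)=1-\exp(-\varepsilon t)$. For $1\le k\le T$, *slot* $k$ is the time interval on which $|2(T+1)s(t)-k|\le1/2$. Instruction $k$ will be executed during this slot.

### C. The Potential

The flow has three groups of coordinates.

- The *clock* has coordinates $x_0,\dots,x_J$.
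- Each possible instruction $c=(b,i,\sigma)$ has a *cell* with two coordinates, written $h_c+m_c$ and $h_c-m_c$. The variable $h_c$ controls a switch, and $m_c$ stores the register $w_i$. Each register has four cells. We write $c\sim c'$ for distinct cells of the same register.
- Each bus $b$ has eight coordinates $b_1,\dots,b_8$. A bus and a register therefore have the same total capacitance.

For $c=(b,i,\sigma)$, put $\Delta_{cl}=b_l-\sigma m_c$. Let $\Phi=\Phi_1+\Phi_2$, where

$$\begin{aligned}\Phi_1={}&\tfrac{\varepsilon}{2}x_1^2-\varepsilon^2x_0x_1+\sum_{j=2}^J\Big[\tfrac12x_j^2+\tfrac12(x_j)_+^2-x_j\sum_{i<j}\varepsilon^{j-i}W_{ji}x_i\Big]\\&+\sum_c\Big[h_c^2-2h_c\sum_{i\le J}\varepsilon^{J+1-i}W_{ci}x_i\Big],\\[4pt]\Phi_2={}&\sum_cm_c^2+\tfrac12\sum_{b,l}b_l^2+\delta\sum_{\{c,c'\}:\,c\sim c'}(m_c-m_{c'})^2+\tfrac\delta2\sum_l(-z_l)_+^2\\&+\tfrac\delta4\sum_{c,l}\Big[(h_c+\Delta_{cl})_+^2+(h_c-\Delta_{cl})_+^2\Big].\end{aligned}$$

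Each $h_c\pm\Delta_{cl}$ is a cell coordinate plus or minus a bus coordinate. So $\Phi$ is a hinge potential, in $O(n)$ variables.

Initially, set $x_j=\varepsilon^jf_j(0)$ and $h_c=\varepsilon^{J+1}H_c(0)$. Set the buses to zero and $m_c=\theta w_i$, where $w$ is the initial state from Lemma 1. By symmetry, the eight coordinates of each bus remain equal, and we drop the index $l$.

In the cell variables the flow reads $\dot h_c=-\frac12\partial\Phi/\partial h_c$ and $\dot m_c=-\frac12\partial\Phi/\partial m_c$. Along the trajectory, define $a_c(t)\in[0,1]$ by

$$\tfrac12\big[(h_c+\Delta_c)_+-(h_c-\Delta_c)_+\big]=a_c\Delta_c.$$

When $\Delta_c=0$, take $a_c=1$ if $h_c>0$ and $a_c=0$ otherwise. Then

$$a_c=0\ \text{ if }h_c\le-|\Delta_c|,\qquad a_c=1\ \text{ if }h_c\ge|\Delta_c|\text{ and }h_c>0.\tag{7}$$

Define the *data* by $\hat b=\exp(t)\,b/\theta$ and $\hat m_c=\exp(t)\,m_c/\theta$. Differentiating $\Phi_2$ gives

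$$\begin{aligned}\dot{\hat b}&=\delta\sum_{c=(b,i,\sigma)}a_c(\sigma\hat m_c-\hat b)+\delta\chi_b(-\hat b)_+,\\ \dot{\hat m}_c&=4\delta a_c(\sigma\hat b-\hat m_c)+\delta\sum_{c'\sim c}(\hat m_{c'}-\hat m_c),\end{aligned}\tag{8}$$

where $\chi_z=1$ and $\chi_e=0$.

Regard the $a_c(t)$ as given functions. For two solutions of (8), a coordinate at which their absolute difference is largest cannot have that difference increasing. Hence (8) is nonexpansive in the maximum norm. Comparison with the zero solution bounds all data by one, so

$$|\Delta_c(t)|\le2\theta\exp(-t).\tag{9}$$

**Remark 1.** Equation (8) is exact. The clock acts on the data only through the conductances $a_c$, so its errors inject no charge. This is why a clock with polynomially many bits of accuracy can control a computation with exponentially many.

### D. Convergence Analysis

We first show that the switches follow the program, and remain open after it ends.

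**Lemma 3.** *The conductance $a_c(t)$ is zero outside the slots whose indices lie in $\mathcal T_c$. Within each such slot, it equals one on an interval of length at least $\tau=1/(4(T+1)\varepsilon)$.*

*Proof:* Put $\xi_j=x_j/(\varepsilon^jx_0)$ and $\xi_c=h_c/(\varepsilon^{J+1}x_0)$. The errors

$$Y_j=\xi_j-f_j(s(t)),\qquad Y_c=\xi_c-H_c(s(t))$$

are initially zero, and $Y_0\equiv0$. Consider the maximal initial time interval on which all errors have absolute value at most one and $x_0\ge\exp(-t)/2$. There all $|\xi|\le2M$, and (9) gives

$$|\Delta_c|\le\tfrac14\varepsilon^{J+1}x_0.\tag{10}$$

In the scaled equation for $\xi_i$, the action of the later clock variables and of the cells is

$$\sum_{j>i,\ j\ge2}\varepsilon^{2(j-i)}W_{ji}\xi_j+2\sum_c\varepsilon^{2(J+1-i)}W_{ci}\xi_c.$$

Its absolute value is at most $4\varepsilon^2\Gamma M$. The same expression with $i=0$, plus $\varepsilon^3\xi_1$, equals $\dot x_0/x_0$. Thus $|\dot x_0/x_0|\le5\varepsilon^2\Gamma M<1$, and $x_0\ge\exp(-t)$.

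Including the terms $-\xi\,\dot x_0/x_0$, we obtain

$$\begin{aligned}\dot\xi_1&=\varepsilon(1-\xi_1)+R_1,\\ \dot\xi_j&=-\xi_j-(\xi_j)_++\sum_{i<j}W_{ji}\xi_i+R_j\qquad(2\le j\le J),\\ \dot\xi_c&=-\xi_c+\sum_{i\le J}W_{ci}\xi_i+R_c,\end{aligned}$$

with $|R_1|,|R_j|\le14\varepsilon^2M^3$. The switch contributes at most $4\delta(|h_c|+|\Delta_c|)$ to $|\dot h_c|$, so $|R_c|\le14\varepsilon^2M^3+9\delta M$.

Since $\dot Y_1=-\varepsilon Y_1+R_1$, we have $|Y_1|\le14\varepsilon M^3\le24\delta M^3$. The map $a\mapsto a+a_+$ has slopes at least one, and the target signals move at speed at most $\varepsilon M$. Hence

$$\tfrac d{dt}|Y_j|\le-|Y_j|+\Gamma\max_{i<j}|Y_i|+24\delta M^3.$$

The same inequality holds for $Y_c$, with the maximum over $i\le J$. By induction, every error is at most

$$24\delta M^3(1+\Gamma+\dots+\Gamma^J)\le24\delta M^4=\tfrac14.$$

Both conditions defining the interval have been strictly improved, so the interval is $[0,\infty)$.

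By (7) and (10), $a_c=0$ when $H_c\le-1/2$, and $a_c=1$ when $H_c\ge1/2$. By (5), the first case holds outside the slots in $\mathcal T_c$. The second holds while $2(T+1)s(t)$ is within $1/4$ of a point of $\mathcal T_c$. This lasts at least $\tau$, because $\dot s\le\varepsilon$. ∎

Call a data vector a *machine state* if the four cells of every register are equal and $\hat z\ge0$.

**Lemma 4.** *Start (8) at the beginning of a slot from a machine state of maximum norm at most one. At the end of the slot, the solution is within $6\exp(-\delta\tau/24)$, in maximum norm, of the state produced by the slot's instruction. If that instruction uses the bus $e$, then $\hat e$ stays between its initial value and its target value.*

*Proof:* Let $c=(b,i,\sigma)$ be the instruction. By Lemma 3, only bus $b$ and register $i$ move. The three other cells $c'$ of that register remain equal. Put $B=\hat b$, $U=\sigma\hat m_c$ and $V=\sigma\hat m_{c'}$. Then

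$$\dot B=\delta a_c(U-B)+\delta\chi_b(-B)_+,\quad \dot U=4\delta a_c(B-U)+3\delta(V-U),\quad \dot V=\delta(U-V).$$

Initially $U=V$. Let $\mu$ be the initial value of $(B+U)/2$.

Without the diode term $\chi_b(-B)_+$, the quantity $4B+U+3V=8\mu$ is conserved. The differences $B-U$ and $U-V$ then obey a linear system with nonnegative off-diagonal coefficients, so they keep a common weak sign. Consequently $B$ moves monotonically and stays between its initial value and $\mu$. There are two cases.

- If $b=e$ or $\mu\ge0$, the diode term is always zero. The target value is $B^*=\mu$. This also proves the last assertion of the lemma.
- If $b=z$ and $\mu<0$, the target is $B^*=0$. We have $B\ge U\ge V$ until $B$ first reaches zero. From then on all three are nonpositive. Thus $4B+U+3V\le0$ throughout.

Let $Q=4(B-B^*)^2+(U-B^*)^2+3(V-B^*)^2$. In both cases,

$$\dot Q=-2\delta\big[4a_c(B-U)^2+3(U-V)^2+4\chi_b(-B)_+^2\big]\le0.$$

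Put $D=\max\{|B-U|,\,|U-V|,\,\chi_b(-B)_+\}$. In the first case $B^*$ is a weighted mean of $B,U,V$, so each is within $2D$ of it. In the second case their minimum is nonpositive and $B\ge-D$, so each lies in $[-3D,2D]$. Hence $Q\le72D^2$.

While $a_c=1$, it follows that $\dot Q\le-6\delta D^2\le-\delta Q/12$. Initially $Q\le32$, and the estimate follows from Lemma 3. ∎

**Proposition 3.** *The hinge potential $\Phi$ and its initial state have $O(n)$ variables and are computable in time polynomial in $n$ and the length of the input word. The bus coordinate $e(t)$ is positive for some $t\ge0$ if and only if the stack machine accepts within $2^n$ steps.*

*Proof:* The size claims follow from Lemmas 1 and 2 and from (6).

The data are at rest before slot 1. In each slot, compare the actual data with the solution of (8) that starts from the exact state of the averaging machine and uses the same functions $a_c(t)$. By nonexpansiveness and Lemma 4, the errors at most add up. Their total is bounded by

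$$6T\exp(-\delta\tau/24)=6T\exp(-\nu2^n-T-10)<\lambda/100.\tag{11}$$

If the machine accepts, (4) and (11) show that $e>0$ at the end of slot $T$.

Suppose that it does not accept. We check the sign of $\hat e$ in four periods.

- Before slot $T-1$, all conductances at bus $e$ vanish, so $\hat e$ is exactly zero.
- During slot $T-1$, the variable $\hat e$ and the negatives of the four cells of register 1 form a closed averaging system. They start nonpositive by (11), and so remain nonpositive.
- During slot $T$, the comparison solution stays in $[-\lambda/2,-\lambda/4]$ by Lemma 4. Thus $\hat e<0$ by (11).
- After slot $T$, all conductances $a_c$ vanish and $\hat e$ is constant.

Hence $e(t)\le0$ for all $t\ge0$. ∎

## V. Complexity of Agreement and Clustering

Combining the simulation with the embedding gives our main result.

**Theorem 1.** *Let $S$ satisfy Assumption 1, and fix $\eta$ and $\kappa$ as in Section II-B.*

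- *i) $\mathrm{AGREE}(S)$ is EXPTIME-hard. This holds even for barbell networks with balanced initial states satisfying $\|y(0)-\mathrm y^*\|_\infty\le\eta\rho$, whose limit is either $\mathbf 0$ or $\mathrm y^*$.*
- *ii) There are a constant $c_0>0$ and a family of such instances, of bit length polynomial in $|\mathcal V|$, with the following property. Every deterministic multitape Turing machine that decides them takes more than $2^{c_0|\mathcal V|}$ steps on infinitely many of them.*

*Proof:* i) Any language in EXPTIME is decided by a fixed two-stack machine within $2^n$ steps, where $n$ is polynomial in the input length. Apply Proposition 3, and then Proposition 2 with a coordinate of bus $e$ as the designated coordinate. This takes polynomial time, and the resulting network reaches agreement exactly when the word is accepted. Proposition 1 identifies the possible limits.

ii) By the time hierarchy theorem [12], some language is decidable in time $O(2^{3k})$, but not in time $O(2^k)$, on words of length $k$. For this language we can take $n=\Theta(k)$. The instances then have $|\mathcal V|=\Theta(k)$ and polynomial bit length. Say $|\mathcal V|\le Ck$, and put $c_0=1/(2C)$. A machine taking at most $2^{c_0|\mathcal V|}$ steps on all but finitely many instances would decide the language in time $\mathrm{poly}(k)+O(2^{k/2})$, a contradiction. ∎

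Theorem 1 marks the limit of the agreement criterion in [1, Cor. 5]. Among passive piecewise-linear sum functions with an isolated root at zero, those covered by that criterion are the only ones for which agreement can be decided in polynomial time.

The contrast with linear networks appears under arbitrarily weak nonlinearity.

**Corollary 1.** *Fix a rational $\eta\in(0,1)$. Consider barbell networks with a passive sum function, negative edge $-\zeta/2$, and positive edges with at most three pieces and all slopes in $[1-\eta,1+\eta]$. Computing $\lim_{t\to\infty}y_p(t)$ with error less than $1/2$, from a balanced rational initial state in $[-2,2]^{|\mathcal V|}$, is EXPTIME-hard.*

*Proof:* Apply Theorem 1 with $S(\zeta)=\frac\eta2\min\{\zeta,|\zeta-2|\}$ and $\kappa=1$. Then $\rho=1$ and $\psi(\zeta)=\zeta+\eta\min\{\zeta,|\zeta-1|\}$. The limit of $y_p$ is $0$ or $1$. ∎

At $\eta=0$ the limit is given by the projection formula and can be computed in polynomial time.

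The negative edge serves only to make a transient event permanent. Without it, the limit is the initial average, but the transient remains hard to predict.

**Corollary 2.** *Fix a rational $\eta\in(0,1)$. Consider single integrators on a complete graph whose edge functions are linear on each side of zero, with rational slopes in $[1-\eta,1+\eta]$. Deciding from a rational initial state whether a given node ever exceeds the average is EXPTIME-hard.*

*Proof:* Use the clique $\mathcal K$ of Proposition 2 by itself, without the trigger. Its solution is (3) and its average is $\rho$. Apply Proposition 3. ∎

**Remark 2.** These are worst-case results for exact data. The clustering instances lie on the boundary of the set of states that reach agreement. Indeed, if the outputs on $\mathcal K$ are lowered slightly and those on $\mathcal K'$ are raised equally, the proof of Proposition 1 gives the limit $\mathbf 0$. We make no claim about random or noisy instances.

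## VI. Concluding Remarks

For a network with one negative edge, the equivalent edge function describes which steady states are possible. We have shown that predicting which one is reached requires exponential time in the worst case, for every passive piecewise-linear sum function with an isolated root at zero and another root. This is so even though the sum function and the two candidate limits are known in advance.

We have not proved a matching upper bound. Sum functions that vanish on an interval containing zero, as in the clustering simulation of [1], are also not covered. Finally, our clock runs through only finitely many instructions. It would be interesting to know whether linear passive dynamic edges, a special case of the extension proposed in [1], allow an unending computation and make agreement undecidable.
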